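# Choice Bandits with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a choice bandit, the learner shows a menu of at most $k$ out of $n$ arms and observes which arm is chosen. We study how to learn the most rewarding menu under a random utility model with i.i.d. noise (IID-RUM), when the noise distribution is arbitrary, unknown, and may differ between customers. Although there are about $n^k$ menus, we show that the regret can be bounded by a polynomial in $n$ whose degree does not depend on $k$.

For every $\eta>0$, our algorithm has regret $\mathrm{poly}(n)\,T^{3/4+\eta}$ when $k=O(\log nT)$, and for every $k$ when a menu may repeat an arm. A matching lower bound shows that the exponent $3/4$ is optimal. For menus of distinct arms of unrestricted size, the regret is $\mathrm{poly}(n)\,T^{7/8+\eta}$.

The algorithm learns the choice probabilities of all menus to accuracy $\epsilon$ in fully polynomial time. With logarithmic menus or repeats it uses $\mathrm{poly}(n)\,\epsilon^{-3-\eta}$ choices, and the exponent $3$ is also optimal. For distinct arms, this last lower bound holds even when all customers share one noise distribution.

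## 1 Introduction

Agarwal, Johnson and Agarwal [1] introduced choice bandits to ask whether efficient learning from multiway choices is possible beyond the multinomial logit (MNL) model. They gave a positive answer for models with a generalized Condorcet winner, a class that includes IID-RUMs. Their regret is minimized by showing the best arm alone, so their learner can avoid searching the $\Theta(n^k)$ menus.

Often, however, the goal is the best *menu*. A retailer's revenue, for instance, depends on how demand splits among products with different prices. Under MNL, which is the IID-RUM with Gumbel noise, this problem has regret $\tilde O(\sqrt{nT})$ [2]. Treating every menu as a separate arm avoids assumptions on the noise, but gives only $O(\sqrt{n^kT})$.

We ask what rate is possible when the noise is unknown and the dependence on $n$ and $k$ must be polynomial. We assume no smoothness, tail or gap conditions, and we let each customer have a different noise distribution. The table summarizes our answer, up to $\mathrm{poly}(n)$ factors and an arbitrarily small loss in the exponents.

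| Menus | Trials to find an $\epsilon$-optimal menu | Regret |
|---|---|---|
| Distinct arms, logarithmic $k$ | $\epsilon^{-3}$ (optimal) | $T^{3/4}$ (optimal) |
| Repeats allowed, any $k$ | $\epsilon^{-3}$ (optimal) | $T^{3/4}$ (optimal) |
| Distinct arms, any $k$ | between $\epsilon^{-3}$ and $\epsilon^{-7}$ | between $T^{3/4}$ and $T^{7/8}$ |

The difficulty is that the model is infinite-dimensional and its utilities are never observed. We do not try to estimate the noise. A coupling shows that the winning probability of a fixed arm, as a function of its rivals, is a distribution function in $k-1$ dimensions. Known methods for learning such a function are exponential in the dimension. Our main technical step uses the i.i.d. structure to reduce the dimension to $O(\log k)$ plus an arbitrarily small multiple of $\log(1/\epsilon)$.

**Related Work.** We know of no earlier regret bound for this problem that is polynomial in both $n$ and $k$.

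(1) Work on *active learning in IID-RUMs* has sought the best arm [1, 3] or a ranking [4]. We take from [1] the use of an anchor arm, and of a coupling in place of the special structure of MNL. Our coupling is different from theirs.

(2) *Learning all menus* takes $O(n\epsilon^{-2}\log n)$ choices under MNL [5]. The bounds of [6] for general random utility models are exponential.

(3) The closest technical work is on *learning distribution functions from one-bit feedback*. Castiglioni, Lunghi and Marchesi [7] learn a $D$-dimensional distribution function on a grid of side $N$ with $\epsilon^{-3}(\log N)^{O(D)}$ queries, and deduce $\tilde O(T^{3/4})$ regret for pricing in small markets. Our Lemma 2 is a variant of their recursive subdivision with only a constant factor per dimension. The one-dimensional rates $\epsilon^{-3}$ and $T^{2/3}$ go back to [8].

(4) Our *lower bounds* hide a good menu with a parity construction, as in best-of-$K$ bandits [9]. To reach $T^{3/4}$ we combine this with Smolyak's sparse grids [10].

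**Organization.** Section 2 defines the problem and Section 3 states the lower bound. Section 4 describes the algorithm and Section 5 gives its guarantees. Section 6 lists what remains open. Complete proofs follow in the supplementary material.

## 2 Problem Setup and Preliminaries

There are $n$ arms and a size bound $2\le k\le n$. On trial $t$ the learner shows a nonempty menu $S_t$ of at most $k$ arms, and observes a choice $y_t\in S_t$ drawn from $P_{\cdot|S_t}$.

**Definition 1** (Mixed IID-RUM). *Arm $j$ has an unknown weight $v_j\in\mathbb R$. On each trial a continuous distribution function $G$, the customer's type, is drawn from a fixed unknown law and is not revealed. Each displayed arm $j$ gets utility $U_j=v_j+\xi_j$, where the $\xi_j$ are i.i.d. from $G$. The arm with the highest utility is chosen.*

An IID-RUM is the case of a single type. MNL, multinomial probit, and their versions with a random noise scale are all examples.

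**Two Kinds of Menus.** With *distinct arms*, a menu is a set, as in [1]. With *repeats*, it is a multiset, as in [11]. Each copy then has its own noise and counts as a separate possible choice. Repeats are natural when an arm is a generative model that can supply several responses.

**Regret Notion.** The learner knows a reward function $\rho(S,y)\in[0,1]$. The value of a menu is $V(S)=\sum_{y\in S}P_{y|S}\,\rho(S,y)$. Writing $V^*=\max_SV(S)$, the regret is
$$R(T)=\sum_{t=1}^T\big(V^*-V(S_t)\big).$$
A menu is $\epsilon$-optimal if its value is at least $V^*-\epsilon$.

**Example 1** (Assortment optimization). *If $\rho(S,y)$ is the price of $y$, then $V(S)$ is the expected revenue. Dependence on $S$ also allows display costs and feasibility constraints.*

**A Product Form.** Fix an *anchor* arm $i$. Label its possible rivals $1,\dots,N-1$ in order of decreasing weight, where $N=n$ for distinct arms and $N=n+1$ with repeats. Labels $N,N+1,\dots$ are *blanks*, which stand for empty slots. Let $m=k-1$, and let $f(s)$ be the probability that the anchor wins against the list $s=(s_1,\dots,s_m)$.

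**Lemma 1.** *There is a measure $\lambda$ of mass at most $1$ on sequences $0\le F_1\le\dots\le F_N=F_{N+1}=\dots=1$ such that*
$$f(s)=\int\prod_{l=1}^mF_{s_l}\,d\lambda(F).$$

*Proof.* Condition on $G$ and $U_i$, and set $F_j=G(U_i-v_j)$ for $j<N$. $\square$

Our upper bounds use only this lemma. They therefore also hold when every menu contains a no-purchase option whose utility is independent of the others given the type. In that case, multiply $\lambda$ by the conditional probability that the anchor beats this option.

## 3 A Lower Bound on the Exponents

**Theorem 1.** *For all $C,\eta>0$ there is a $k$ such that, for infinitely many $n$, there are a reward function, a horizon $T$ and an accuracy $\epsilon$ with the following properties.*

1. *Every algorithm has $\mathbf E[R(T)]>n^C\,T^{3/4-\eta}$ on some mixed IID-RUM.*
2. *Every algorithm that uses at most $n^C\epsilon^{-3+\eta}$ trials returns an $\epsilon$-optimal menu with probability less than $1/2$ on some mixed IID-RUM.*

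*This holds for both kinds of menus, even if the weights are known. For distinct arms, the same statement holds for IID-RUMs with a single type, with $2/3$ in place of $3/4$.*

**Discussion.** For fixed $n$ and $k$, the rate $\sqrt T$ is always available. The theorem shows that with unknown noise, this rate cannot have a leading factor polynomial in $n$ and $k$.

The instance behind the exponent $3/4$ has about $\epsilon^{-2}$ candidate menus, one of which is better by about $\epsilon$. Playing a candidate reveals nothing about the others, so a search among candidates takes about $\epsilon^{-4}$ trials. Other menus are more informative, but each costs constant regret, and a search among them takes about $\epsilon^{-3}$ trials. At $T\approx\epsilon^{-4}$, both approaches cost $T^{3/4}$.

## 4 Algorithm

Our algorithm, *Anchor and Bisect* (AnB), writes $f$ in terms of low-dimensional distribution functions and learns each of them.

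A *probe* of dimension $D$ is a known rule that maps each $x\in[N]^D$ to a playable, possibly random, list $s(x)$. We require that, for every $\lambda$, the function $\Psi(x)=\mathbf E f(s(x))$ is the distribution function of a measure of mass at most $1$ on $[N]^D$. One trial gives a Bernoulli sample with mean $\Psi(x)$.

**Definition 2** (Expansion). *A $(B,D,\alpha)$-expansion consists of at most $B$ probes of dimension at most $D$ and, for each playable list $s$, a linear combination of values of these probes. The absolute values of its coefficients sum to at most $B$, and it is within $\alpha$ of $f(s)$ for every $\lambda$.*

Neither the probes nor the combinations depend on the model. Each probe is learned by a *quantile tree*, which repeatedly splits one coordinate at estimated conditional quantiles. Appendices C and D give both constructions explicitly.

**Algorithm 1** Anchor and Bisect (AnB)

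1. **Input:** $n,k,\rho$, accuracy $\epsilon$, confidence $\delta$, slack $\eta$.
2. Form a $(B,D,\alpha)$-expansion with $\alpha=\epsilon/(3k)$.
3. **For** each anchor $i\in[n]$:
   - Play $i$ against each single rival. Label the rivals in increasing order of the anchor's empirical winning frequency.
   - Learn each probe to accuracy $\alpha/B$ with a quantile tree.
   - Define $\hat P_{i|S}$, for all $S\ni i$, by substituting the learned probes into the expansion.
4. On all remaining trials, play a menu maximizing $\sum_{y\in S}\hat P_{y|S}\,\rho(S,y)$.

The sample sizes are specified in Appendix E.

## 5 Regret Analysis

**Theorem 2.** *For every $\eta>0$ there is a constant $C$ such that the following holds for every mixed IID-RUM and all $\epsilon,\delta\in(0,1)$. Step 3 of AnB uses at most*
$$C\,n^2k^C\,\Lambda\,\epsilon^{-3-\eta}\log^2(n/\delta)$$
*trials, where $\Lambda=1$ with repeats and $\Lambda=\min\{e^{\eta k},\epsilon^{-4}\}$ with distinct arms. With probability at least $1-\delta$,*
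$$\sum_{i\in S}\big|\hat P_{i|S}-P_{i|S}\big|\le\epsilon\qquad\text{for every menu }S.$$
*Steps 2 and 3 take time polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$. Each estimate can be evaluated to within $\epsilon/k$ in randomized polynomial time.*

**Theorem 3.** *For all $\eta,a>0$ there is a constant $C$ such that AnB, tuned to the horizon $T$, satisfies the following for every mixed IID-RUM and every reward function. If repeats are allowed or $k\le a\ln(nT)$, then*
$$\mathbf E[R(T)]\le n^C\,T^{3/4+\eta}.$$
*In all cases, $\mathbf E[R(T)]\le n^C\,T^{7/8+\eta}$.*

**Discussion.** Together with Theorem 1, these bounds give the table in Section 1. Step 4 is an offline optimization that uses no trials. We do not claim that it is computationally efficient for arbitrary rewards.

**Proof Ideas.** The first lemma gives the cost of learning one probe.

**Lemma 2** (Quantile tree). *For every $\eta>0$ there is $C_0\ge1$ with the following property. Let $\Psi$ be the distribution function of a measure of mass at most $1$ on $[N]^D$, where $D\ge1$ and $N\ge2$, and let $\alpha\in(0,1)$. Then $\Psi$ can be approximated everywhere to within $\alpha$ from at most $C_0^D\alpha^{-1-\eta}\log N$ adaptively chosen values, each known to within $C_0^{-D}\alpha^{1+\eta}$.*

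To preserve the exponents, $D$ must grow like an arbitrarily small multiple of $\log(1/\alpha)$. The second lemma achieves this.

**Lemma 3** (Dimension reduction). *For every $\gamma>0$ there is a constant $C$ such that, for all $k\ge2$ and $\alpha\in(0,1)$, there is a $(B,D,\alpha)$-expansion with $D\le C\ln k+\gamma\ln(1/\alpha)$ and*

- *(a) $B\le k^C\alpha^{-\gamma}$ with repeats;*
- *(b) $B\le k^C\alpha^{-\gamma}\min\{e^{\gamma k},1/\alpha\}$ with distinct arms.*

For (a), we expand around a menu containing only $O(\log k)$ different arms, and measure each correction by repeating the few rivals it involves. For (b), we couple all menus so that the outcome is decided by the records of an i.i.d. sequence. There are few records, and their positions rarely need to be known precisely.

## 6 Conclusion

Unknown noise does not force a choice bandit to explore $n^k$ menus. With polynomial dependence on $n$, the optimal exponents for mixed IID-RUMs are $3$ for sample complexity and $3/4$ for regret, whenever menus are logarithmic in size or may repeat arms.

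Three questions remain open. For larger menus of distinct arms, the regret exponent lies in $[3/4,7/8]$. For a single type and logarithmic menus of distinct arms, the sample exponent is exactly $3$, but we only place the regret exponent in $[2/3,3/4]$. Finally, our lower bounds use rewards that depend on the menu, and we have not proved them for revenue alone.

# Supplementary Material

## A Organization

Appendix B proves Theorem 1. Appendices C and D prove Lemmas 2 and 3. Appendix E proves Theorems 2 and 3. Notation introduced within a construction is local to it.

## B Proof of the Lower Bound (Theorem 1)

Assume $\eta<1/2$, fix an even $d$ with $\eta d\ge2C+6$, and let $N=2^h\to\infty$. Implicit constants depend only on $d$, and a tilde hides powers of $h$.

Both constructions have a null model $P^0$ and alternatives $P^z$, indexed by a finite set $\mathcal Z$. Let $I(S)$ be the average over $z$ of $\mathrm{KL}(P^0_{\cdot|S}\,\|\,P^z_{\cdot|S})$. Suppose a procedure makes a bounded number of trials, always has $\sum_tI(S_t)\le K$, and outputs $\hat z$. The chain rule, Pinsker's inequality and Jensen's inequality give
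$$\frac1{|\mathcal Z|}\sum_zP^z(\hat z=z)\le\frac1{|\mathcal Z|}+\sqrt{K/2}.\tag{B.1}$$
All choice probabilities below are $\Omega(1)$. Each KL divergence is therefore at most a constant times the squared distance between the two choice distributions.

### B.1 Mixed IID-RUMs

**Arms and rewards.** Let $k=2d+1$, $X=\{0,\dots,N-1\}$, $u_r=(8N)^r$ and $o_g=4^gu_{d+1}$. Arm $0$ forms group $0$ and has weight $o_0$. Group $g\in[2d]$ belongs to *pair* $r=\lceil g/2\rceil$. It has an arm $(g,x)$ of weight $o_g+(-1)^gxu_r$ for each $x\in X$. Thus $n=2dN+1$.

For $x\in X^d$, the *candidate* $S_x$ consists of arm $0$ and the arms $(g,x_{\lceil g/2\rceil})$ for $g\in[2d]$. The reward is $1$ if the menu is a candidate and arm $0$ is chosen, and $0$ otherwise.

**Types.** A type is indexed by $(y,\tau)\in X^d\times\{\pm1\}^d$. Its noise is one of $2d+2$ atoms plus an independent jitter, uniform on $[0,1]$. Atom $a$ has probability $2^{-a-1}$ for $0\le a\le2d$, and atom $2d+1$ has probability $2^{-2d-1}$. For $a\in\{0,2d+1\}$ the atom lies at $-o_a$. Otherwise it lies at
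$$-o_a-\big((-1)^ay_r+\tau_r/2\big)u_r,\qquad r=\lceil a/2\rceil.$$

An arm of group $g$ that draws atom $a$ has utility within $u_{d+1}/4$ of $o_g-o_a$. In particular, any displayed arm wins if it draws atom $0$ and all others draw atom $2d+1$. So all choice probabilities are $\Omega(1)$.

**Choices from a candidate.** Fix $S_x$, and split each winning probability according to the winner's atom.

The numbers $o_g-o_a$ are multiples of $u_{d+1}$. For $g\ne g'$, the equality $o_g-o_a=o_{g'}-o_{a'}$ forces $a=g$ and $a'=g'$. Hence the probability of winning with an atom other than one's own ($a\ne g$) depends on neither the type nor $x$.

With its own atom, arm $0$ has utility in $[0,1]$. With its own atom, the arm of group $g$ in pair $r$ has utility
$$\big((-1)^g(x_r-y_r)-\tau_r/2\big)u_r+\text{jitter}.$$
Its absolute value lies in $[u_r/2-1,Nu_r]$. These ranges lie above $1$, are disjoint, and increase with $r$. The two own-atom utilities of pair $r$ have opposite signs if $x_r\neq y_r$, and both have sign $-\tau_r$ otherwise.

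An arm of group $g$ draws its own atom with probability $2^{-g-1}$, and a lower-lying atom with the same probability. Consider a threshold whose absolute value is below $u_r/2-1$. Both arms of pair $r$ fall below it with probability proportional to
$$\chi_r=\begin{cases}1&x_r\ne y_r,\\ 2&x_r=y_r,\ \tau_r=+1,\\ 1/2&x_r=y_r,\ \tau_r=-1.\end{cases}$$

It follows that $P_{0|S_x}=c_0+c_1\prod_r\chi_r$, where $c_0\ge0$ and $c_1>0$ depend only on $d$.

Similarly, an arm of pair $r_0$ wins with its own atom with probability $\psi(y_{r_0},\tau_{r_0})\prod_{r>r_0}\chi_r$ for some function $\psi$. This is because its comparisons with own-atom utilities of arm $0$ and of earlier pairs depend only on its own sign. We record two consequences.

- **(i)** Each choice probability on $S_x$ is a sum of products of functions of single coordinates $(y_r,\tau_r)$. In each product, all factors but at most one are multiples of $1$ or $\chi_r$.
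- **(ii)** No factor depends on $\tau_r$ when $y_r\ne x_r$.

**The models.** On $X\times\{\pm1\}$, define
$$\mu_y=\tfrac13\delta_{(y,+)}+\tfrac23\delta_{(y,-)},\qquad \nu_y=\tfrac13\big(\delta_{(y,+)}-\delta_{(y,-)}\big).$$
Then $|\nu_y|\le\mu_y$, $\ \mu_y(\chi_r)=\mu_y(1)=1$, and $\nu_y(\chi_r)=\frac12\mathbb 1[y=x_r]$.

For $0\le l\le h$, let $y^{(l)}$ keep the leading $l$ bits of $y$ and set the rest to zero. Put $\Delta_0(y)=\mu_0$ and $\Delta_l(y)=\mu_{y^{(l)}}-\mu_{y^{(l-1)}}$ for $l\ge1$. Then $\sum_l\Delta_l(y)=\mu_y$.

Let $L=dh/2$ and $\Gamma=(2h+2)^d$. For $l\in\{0,\dots,h\}^d$, write $|l|=\sum_rl_r$. The sparse grid
$$\mathcal G=\big\{(y_1^{(l_1)},\dots,y_d^{(l_d)}):y\in X^d,\ |l|\le L\big\}$$
has at most $\Gamma2^L$ points. The null law of the type, $M^0$, is the average of $\bigotimes_r\mu_{y_r}$ over $y\in\mathcal G$. Under it, all candidates have value $c_0+c_1$.

For $z\in\mathcal Z=X^d$, define a signed measure of total mass zero by
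$$\begin{aligned}Q_z&=\bigotimes_r\nu_{z_r}+\sum_{|l|>L}\bigotimes_r\Delta_{l_r}(z_r)\\&=\Big(\bigotimes_r\nu_{z_r}+\bigotimes_r\mu_{z_r}\Big)-\sum_{|l|\le L}\bigotimes_r\Delta_{l_r}(z_r).\end{aligned}$$
The bracket is nonnegative. The last sum expands into at most $\Gamma$ terms $\pm\bigotimes_r\mu_{y_r}$ with $y\in\mathcal G$. Hence, with $\epsilon_0=\Gamma^{-2}2^{-L}$, the measure $M^0+\epsilon_0Q_z$ is a probability law on types. It defines $P^z$.

**Information from candidates.** If $|l|>L\ge h$, then $l$ has at least two nonzero entries. For $l_r\ge1$, the measure $\Delta_{l_r}(z_r)$ annihilates both $1$ and $\chi_r$. By (i), the sum over $|l|>L$ has no effect on any candidate. By (ii), $\bigotimes_r\nu_{z_r}$ affects only the candidate $S_z$.

On $S_z$, each probability changes by at most $\epsilon_0$, and the value rises by $2\epsilon:=c_12^{-d}\epsilon_0$. Since $|\mathcal Z|=2^{2L}$,
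$$I(S)=O(2^{-4L})\quad\text{for every candidate }S.\tag{B.2}$$

**Information from other menus.** Fix any menu, possibly with repeats. Condition on the atom indices and jitters, whose law does not depend on the type.

We claim that $O(1)$ values can be marked in each coordinate $r$ with the following property. Replacing $(y_r,\tau_r)$ by $(y_r',\tau_r')$ leaves the winner unchanged whenever the closed interval between $y_r$ and $y'_r$ contains no marked value.

It suffices to treat one comparison between two displayed arms. Their utility difference has one of three forms:

- a constant;
- $\pm2u_ry_r+b$;
- $u_rw+u_{r'}w'+b$, where $r>r'$, $w=\pm y_r\pm\tau_r/2$, $w'=\pm y_{r'}\pm\tau_{r'}/2$, and the middle term may be absent.

In the second case, mark the values of $y_r$ within $1$ of the root. In the third, $|u_{r'}w'|\le u_r/8$, so the middle term can affect the sign for at most one value $w_0$ of $w$. Mark the values of $y_r$ for which $w$ can be within $1$ of $-b/u_r$. If $w_0$ exists, also mark the values of $y_{r'}$ for which $w'$ can be within $1$ of $-(b+u_rw_0)/u_{r'}$. This proves the claim.

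Let $W(y,\tau)$ indicate that a given displayed arm wins. The measure $\bigotimes_r\Delta_{l_r}(z_r)$ annihilates $W$ unless, for every $r$ with $l_r\ge1$, the dyadic interval of length $N2^{1-l_r}$ containing $z_r$ has a marked value. For uniform $z$, this has probability $O(2^{-|l|})$. Likewise, $\bigotimes_r\nu_{z_r}$ annihilates $W$ unless every $z_r$ is marked.

Thus $Q_z(W)\ne0$ for only an $\tilde O(2^{-L})$ fraction of $z$, and always $|Q_z(W)|\le\Gamma+1$. Averaging over atoms and jitters, with Jensen's inequality, gives
$$I(S)=\tilde O(\epsilon_0^22^{-L})=\tilde O(2^{-3L})\quad\text{for every menu }S.\tag{B.3}$$

**Conclusion.** Let $T_1=2^{3L}/N$ and $T=2^{4L}/N$. By (B.1) and (B.3), $T_1$ trials identify $z$ with average probability $o(1)$. The only $\epsilon$-optimal menu is $S_z$, and $n^C\epsilon^{-3+\eta}\le T_1$ for large $N$ by the choice of $d$. This proves part 2.

Now suppose that an algorithm has expected regret at most $\min\{c_1T_1,\epsilon T\}/10$ under every $P^z$. By Markov's inequality, with probability at least $0.8$ it plays at most $T_1$ non-candidates and plays $S_z$ more than $T/2$ times.

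Stop it at time $T$ or just before its $(T_1+1)$st non-candidate, whichever comes first, and output its most frequent candidate. This identifies $z$ with probability at least $0.8$. But (B.2) and (B.3) give $K=o(1)$, contradicting (B.1).

So the regret is $\tilde\Omega(2^{3L}/N)$ under some $P^z$. This exceeds $n^CT^{3/4-\eta}=O(2^{3L}N^{C-2\eta d})$ for large $N$, which proves part 1. $\square$

### B.2 IID-RUMs with a Single Type

Let $k=d+1$ and $n=2N$. The arms are $0,\dots,2N-1$, with $v_j=-j$. Let $\mathcal Z$ consist of the sets $z=\{z_1<\dots<z_d\}$ with $z_1=N$ and $z_d<2N$. Then $|\mathcal Z|=\Theta(N^{d-1})$.

We use Prouhet's theorem [12]. It states that if $0,\dots,q^{d+1}-1$ are classified by their base-$q$ digit sum modulo $q$, then each polynomial of degree at most $d$ has the same sum over every class.

Take $q=2^{d-1}$, and assign to the classes the $q$ vectors in $\{\pm1\}^d$ with product $+1$. Write $\sigma(b)$ for the vector assigned to the class of $b$. Let $\psi\ge0$ be the tent function with slopes $\pm1$ supported on $[0,q^{-d-1}]$, and put
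$$\varphi_r(t)=\sum_{b=0}^{q^{d+1}-1}\sigma_r(b)\,\psi(t-bq^{-d-1}).$$

Let $\emptyset\ne A\subsetneq[d]$, and let $p$ be a polynomial of degree at most $d$. Then
$$\int_0^1p\prod_{r\in A}\varphi_r=0,\tag{B.4}$$
and the same holds with one factor $\varphi_r$ replaced by its derivative. Indeed, tent $b$ contributes $\prod_{r\in A}\sigma_r(b)$ times a fixed polynomial in $b$ of degree at most $d$, and these signs sum to zero over the classes. In contrast, $\int_0^1\prod_{r\in[d]}\varphi_r>0$.

Under $P^0$, the noise is uniform on $[0,4N]$. Under $P^z$, its distribution function on this interval is
$$G_z(t)=\frac1{4N}\Big(t+\sum_r\varphi_r(t-z_r)\Big),$$
which is continuous and nondecreasing. Expand
$$P^z_{i|S}=\int G_z'(u+i)\prod_{j\in S\setminus\{i\}}G_z(u+j)\,du$$
on each cell $[a,a+1]$, $a\in\mathbb Z$. On this cell, arm $j$ carries $\varphi_r$ exactly when $a+j=z_r$, so distinct arms carry distinct indices $r$.

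By (B.4), $P^z_{\cdot|S}=P^0_{\cdot|S}$ unless $S$ contains a translate of $z$. In that case the difference is $O(N^{-d})$. A menu contains translates of at most $d+1$ members of $\mathcal Z$. Also $P^0_{i|S}\ge4^{-k}$, since each utility falls on either side of $N$ with probability at least $1/4$. Hence $I(S)=O(N^{1-3d})$ for every menu.

Call $S_x=\{0\}\cup x$ a candidate, for $x\in\mathcal Z$. Every $z$ has diameter less than $N$ and minimum $N$, so $S_x$ contains a translate of $z$ only if $x=z$. The translate is then $z$ itself, and arm $0$ gains probability
$$(4N)^{-d-1}\int_0^1\prod_r\varphi_r=:4\epsilon.$$

Let $\rho(S,y)=\frac12\big(1+\mathbb 1[y=0]-P^0_{0|S}\big)$ on candidates, and $\rho=0$ elsewhere. Under $P^z$, the menu $S_z$ beats every other menu by at least $2\epsilon=\Theta(N^{-d-1})$.

By (B.1), $T=N^{3d-2}$ trials identify $z$ with average probability $o(1)$. This proves part 2, since $T\ge n^C\epsilon^{-3+\eta}$ for large $N$. Applying (B.1) to the most frequently played menu gives regret $\Omega(\epsilon T)=\Omega(N^{2d-3})$ under some $P^z$. This exceeds $n^CT^{2/3-\eta}$ for large $N$. $\square$

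## C Learning a Distribution Function (Lemma 2)

Let $\mu$ be the measure, with coordinates $X_1,\dots,X_D$. Set
$$w=\lceil2/\eta\rceil,\quad q=2^{w+1},\quad J=\Big\lceil\frac{D+\log_2(2/\alpha)}w\Big\rceil,\quad \beta'=\frac{\alpha}{12\cdot2^{D+J}}.$$
The mass of a box is a signed sum of at most $2^D$ values of $\Psi$. Values with error $2^{-D}\beta'$ therefore give a nonnegative estimate $\hat\mu$ of any box with error at most $\beta'$.

**Construction.** A node is a triple $(E,r,t)$ with $E$ a box. The root is $([N]^D,1,0)$. A node is a leaf if $r=D+1$ or $t=J$.

At any other node, write $H(z)=\hat\mu(E\cap\{X_r\le z\})$, with $H(0)=0$ and $H(N)=\hat\mu(E)$. For $1\le j<q$, bisection finds $z_j\in[N]$ with
$$H(z_j-1)\le j\hat\mu(E)/q\le H(z_j).$$
This takes $O(\log N)$ box estimates and does not require $H$ to be monotone. Set $z_0=0$ and $z_q=N+1$. For each $0\le j<q$, create the two children
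$$\big(E\cap\{X_r\le z_j\},\,r+1,\,t\big),\qquad\big(E\cap\{z_j<X_r<z_{j+1}\},\,r,\,t+1\big).$$

The second child has mass at most $\hat\mu(E)/q+2\beta'\le\mu(E)/q+3\beta'$. Hence every leaf with $t=J$ has mass at most $q^{-J}+6\beta'$.

**Evaluation.** Given $x$, define the target of a node as $\mu\big(E\cap\{X_l\le x_l\ \forall l\ge r\}\big)$. The root's target is $\Psi(x)$. At an internal node, some $j$ satisfies $z_j\le x_r<z_{j+1}$, and the target is the sum of the targets of the two corresponding children.

Recurse on these two children. At a leaf, return $\hat\mu(E)$ if $r=D+1$, and $0$ otherwise. At most $2^{D+J}$ leaves are reached, so the error is at most
$$2^{D+J}(q^{-J}+6\beta')=2^{D-wJ}+\alpha/2\le\alpha.$$

**Cost.** The tree has at most $(2q)^{D+J+1}$ nodes, each using $O(q2^D\log N)$ values of $\Psi$. The stated bounds follow from
$$2^J\le2\,(2^{D+1}/\alpha)^{1/w},\qquad(2q)^J\le2^{w+2}(2^{D+1}/\alpha)^{1+2/w}.\qquad\square$$

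## D Proof of the Dimension Reduction (Lemma 3)

### D.1 Menus with Repeats

Sort the list so that $s_1\le\dots\le s_m\le N$, and fix a large integer $w>240$. Partition $[m]$ into consecutive blocks. A block starting at $l$ has length $1+\lfloor l/(2w)\rfloor$, except that the last block may be shorter. There are $b\le1+4w\ln k$ blocks, and every block with at least two slots satisfies $|I|\le(\min I)/w$. For $l\in I$, put $a_l=s_{\min I}$ and $e_l=s_{\max I}$.

**A rapidly converging expansion.** For any list $x$ with $a_l\le x_l\le e_l$, define
$$\phi_x(y)=\int\prod_l\big(F_{a_l}+y(F_{x_l}-F_{a_l})\big)\,d\lambda .$$
This polynomial has nonnegative coefficients. We claim that $\phi_x(w)\le1$.

Write $p=1-F$. By $1+t\le e^t$, it suffices to show
$$w\sum_l(p_{a_l}-p_{e_l})\le\sum_lp_{a_l}.$$
The sequence $(p_{s_l})_l$ is a nonnegative combination of the sequences $\mathbb 1[l\le r]$, so we need only check these. For such a sequence, the left side vanishes unless some block has $\min I\le r<\max I$. In that case it equals $w|I|\le\min I$, while the right side equals $\max I$. This proves the claim.

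Consequently, for any $d\ge1$, the coefficients of $\phi_x$ above degree $d$ sum to at most $w^{-d}$. Taking $x=s$ and $y=1$ gives
$$\Big|f(s)-\sum_{J\subseteq[m],\,|J|\le d}m_J\Big|\le w^{-d},\qquad m_J=\int\prod_{l\in J}(F_{s_l}-F_{a_l})\prod_{l\notin J}F_{a_l}\,d\lambda.\tag{D.1}$$

**Extracting a coefficient.** Let $c_{j,t}$ be the coefficient of $y^j$ in the Lagrange basis polynomial for the node $t/d$, among the nodes $0,1/d,\dots,1$. Then
$$\sum_t|c_{j,t}|\le\sum_{t=0}^d\frac{2^dd^d}{t!\,(d-t)!}\le(4e)^d\le11^d.$$
Interpolating the degree-$d$ truncation of $\phi_x$ gives, for $j\le d$,
$$\Big|[y^j]\phi_x-\sum_tc_{j,t}\,\phi_x(t/d)\Big|\le11^dw^{-d}.\tag{D.2}$$

**Amplifying one term.** Fix $J$ with $|J|\le d$, and let $j_I=|J\cap I|$. In each block with $j_I>0$, give the $t$th element of $J\cap I$ the $t$th group of $g_I=\lfloor|I|/j_I\rfloor$ consecutive slots. Put $g_J=\prod_{I:j_I>0}g_I^{j_I}$.

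For $J'\subseteq J$, obtain the list $x^{J'}$ from $a$ by writing $s_l$ throughout the group of each $l\in J'$. Then
$$\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,[y^{|J|}]\phi_{x^{J'}}=g_J\,m_J.\tag{D.3}$$
Indeed, inclusion–exclusion keeps exactly the sets of $|J|$ slots that meet every group. There are $g_J$ such sets. Each contributes $m_J$, because $a$ is constant on blocks.

**The probes.** For $y\in[0,1]$, the number $\phi_x(y)$ is the anchor's winning probability when each slot independently shows $x_l$ with probability $y$, and $a_l$ otherwise.

Regard $\phi_{x^{J'}}(t/d)$ as a function of the free variables $(s_{\min I})_I$ and $(s_l)_{l\in J'}$, and call these $z_1,z_2,\dots$. It is a mixture of functions $\prod_rF_{z_r}^{n_r}$ with integers $n_r\ge0$, each of which is a distribution function. So it is a probe of dimension at most $b+d$.

The probe is determined by the counts $(j_I)$, the positions of $J'$ within $J$, and $t$. There are at most $2^{b+d}$ count vectors, and hence at most $2^{b+2d}(d+1)$ probes.

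**Parameters.** Since $\binom{|I|}{j_I}\le(2eg_I)^{j_I}$, we have $\sum_{|J|\le d}1/g_J\le2^{b+d}(2e)^d$. Substitute (D.2) and (D.3) into (D.1). The absolute coefficients sum to at most
$$2^{b+d}(2e)^d\,2^d\,11^d\le B:=2^b\,240^d,$$
and the error is at most $(1+B)w^{-d}\le2^{b+1}(240/w)^d$.

Take $d=\lceil\ln(2^{b+1}/\alpha)/\ln(w/240)\rceil$, so that the error is at most $\alpha$. Choosing $w$ with $\ln240\le\gamma\ln(w/240)$ gives the stated bounds on $B$ and $D=b+d$. $\square$

### D.2 Menus of Distinct Arms

Write an increasing list of rivals as $s_l=c_l+l-1$, with $c_l=N$ in empty slots. Then $c\in[N]^m$ is nondecreasing. Conversely, every nondecreasing $c\in[N]^m$ gives a list of distinct rivals and blanks.

**The coupling.** Draw $F$ from $\lambda$, and independently draw $\zeta_1,\dots,\zeta_m$ i.i.d. uniform on $[0,1]$. We write $\Pr$ and $\mathbf E$ for the resulting measure, whose mass is at most $1$. Define
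$$\theta_l=\min\{j:\zeta_l\le F_j\},\qquad Z_r=\max_{l\le r}(\theta_l-l+1)\in[N].$$
By Lemma 1 and the monotonicity of $c$,
$$f(s)=\Pr(\theta_l\le s_l\ \forall l)=\Pr(Z\le c).$$

Since $Z$ is nondecreasing, any event $\{Z\le x\}$ equals $\{Z\le c'\}$ with $c'_l=\min_{r\ge l}x_r$. The vector $c'$ gives a playable list. So the distribution function of any subset of the coordinates of $Z$ is a probe.

**Patterns.** Let $H=\lceil\log_2m\rceil$. The *blocks* are the nonempty sets
$$I_{h,a}=\big((a-1)2^h,\,a2^h\big]\cap[m],\qquad 0\le h\le H,\ a\ge1.$$
We regard them as the nodes of a binary tree, which has at most $4k$ nodes.

A block $I$ *passes* if $Z_{\max I}\le c_{\min I}$, and *fails* otherwise. Descendants of a passing block pass. On $\{Z\le c\}$ all singletons pass, so the maximal passing blocks partition $[m]$.

On this event, let $I_1$ be the first maximal passing block. Let $I_{j+1}$ be the first later one with $Z_{\max I_{j+1}}>c_{\min I_j}$, and stop when there is none. Call $\pi=(I_1,\dots,I_p)$ the *pattern*.

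Conversely, fix an increasing sequence $\pi$ of disjoint blocks with $1\in I_1$. The event $E_\pi$ that $Z\le c$ and the pattern is $\pi$ is given exactly by these conditions:

- each $I_j$ passes, and its parent, if any, fails;
- $Z_{\min I_{j+1}-1}\le c_{\min I_j}<Z_{\max I_{j+1}}$ for $j<p$;
- $Z_m\le c_{\min I_p}$.

In particular, the conditions imply $Z\le c$, because both sequences are nondecreasing. They define a box in at most $3p$ coordinates of $Z$, and these coordinates depend only on $\pi$. So $\Pr(E_\pi)$ is a signed sum of at most $8^p$ values of one probe.

We have $f(s)=\sum_\pi\Pr(E_\pi)$. It remains to show that few patterns matter.

**There are few records.** Call $l$ a *record* if $l=1$ or $Z_l>Z_{l-1}$, and let $K$ be the number of records. At a record, $\theta_l$ exceeds all earlier $\theta$'s, so $\zeta_l$ exceeds all earlier $\zeta$'s. The latter events are independent, with probabilities $1/l$ [13]. For $A>1$, this gives
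$$\mathbf E A^K\le\prod_{l\le m}\Big(1+\frac{A-1}l\Big)\le(ek)^A.\tag{D.4}$$

Every block of the pattern contains a record. On $\{Z\le c\}$, so does every failing block, since $Z_{\min I}\le c_{\min I}<Z_{\max I}$. Thus $p\le K$, and the subtree of failing blocks has at most $K$ leaves.

**There are few failing blocks.** Fix $\omega\in(1,2)$ and an integer $a_0\ge2/(2-\omega)$. Call $I_{h,a}$ *late* if $a>a_0$, and let $Y$ count the late failing blocks. We claim that
$$\mathbf E\big[\omega^Y\,\mathbb 1[Z\le c]\big]\le1.\tag{D.5}$$

Let $\sigma_l=\#\{l':s_{l'}<\theta_l\}$. Given $F$, these variables are i.i.d., and $Z\le c$ holds exactly when $\sigma_l<l$ for all $l$.

Suppose that $Z\le c$ and $I$ fails. Some $l\le\max I$ has $\theta_l-l+1>c_{\min I}$, and necessarily $l>\min I$. Then $\theta_l>s_{\min I}$, so $\min I\le\sigma_l<l$. Hence $I$ contains both $\sigma_l$ and $l$. Let $y(b,l)$ count the late blocks containing both $b$ and $l$. We have shown that $Y\le\sum_ly(\sigma_l,l)$ on $\{Z\le c\}$.

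The late blocks containing $b$ are nested, have distinct levels $h$, and satisfy $2^h\le b/a_0$. Therefore $\#\{l:y(b,l)>j\}\le2^{-j}b/a_0$, and
$$\sum_l\big(\omega^{y(b,l)}-1\big)\le(\omega-1)\frac b{a_0}\sum_{j\ge0}(\omega/2)^j\le b.$$
For every $b\in\{0,\dots,m\}$, it follows that
$$\sum_{l=1}^m\big(\omega^{y(b,l)}\mathbb 1[b<l]-1\big)\le-b+b=0.$$
Now condition on $F$, and use independence and $x\le e^{x-1}$:
$$\mathbf E\big[\omega^Y\mathbb 1[Z\le c]\,\big|\,F\big]\le\exp\Big(\mathbf E\Big[\sum_l\big(\omega^{y(\sigma_1,l)}\mathbb 1[\sigma_1<l]-1\big)\,\Big|\,F\Big]\Big)\le1.$$
This proves (D.5).

**Counting patterns.** Put
$$d=\big\lceil\log_A\big(2(ek)^A/\alpha\big)\big\rceil,\qquad t=\big\lceil a_0(H+1)+\log_\omega(2/\alpha)\big\rceil.$$
Consider the ancestor-closed subtrees with at most $t$ nodes and at most $d$ leaves. Each has at most $t+1$ maximal blocks that are not among its nodes. Let $\Pi$ consist of all increasing sequences of at most $d$ such blocks, taken from one subtree, whose first block contains $1$. This family depends on neither $s$ nor $\lambda$.

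By (D.4), (D.5) and Markov's inequality,
$$0\le f(s)-\sum_{\pi\in\Pi}\Pr(E_\pi)\le\alpha.$$
This is an expansion with $B=8^d|\Pi|$ and $D=3d$.

A subtree is determined by its preorder list of node types: left child only, right child only, both, or neither. At most $2d$ nodes have the last two types. Writing $\binom x{\le d}=\sum_{j\le d}\binom xj$, we obtain
$$|\Pi|\le\min\Big\{\binom{4k}{\le d},\ (t+1)\,2^t\binom{t+1}{\le2d}^2\Big\}.$$
For $\kappa\in(0,1]$ we have $\binom x{\le d}\le\kappa^{-d}e^{\kappa x}$. Hence
$$B\le(8\kappa^{-4})^d\min\big\{e^{4\kappa k},\ (t+1)2^te^{2\kappa(t+1)}\big\}.$$

Choose $\omega$ close to $2$ and $\kappa\le\gamma/4$ small, so that the second entry of the minimum is at most $k^{C'}\alpha^{-1-\gamma/2}$. Then choose $A$ so large that $(8\kappa^{-4})^d\le k^{C'}\alpha^{-\gamma/2}$ and $3d\le C'\ln k+\gamma\ln(1/\alpha)$. Here $C'$ depends only on $\gamma$. This gives the stated bounds. $\square$

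## E Proof of the Regret Bound for AnB

*Proof of Theorem 2.* Assume $\eta\le1$. Apply Lemma 2 with $\eta'=\eta/20$, which fixes $C_0$. Then apply Lemma 3 with $\alpha=\epsilon/(3k)$, and with $\gamma$ small in terms of $\eta$ and $C_0$. For each anchor, the quantile trees request at most
$$Q=B\,C_0^D(B/\alpha)^{1+\eta'}\log N$$
probe values, each with tolerance $\beta=C_0^{-D}(\alpha/B)^{1+\eta'}$.

**Ordering the rivals.** Let $f(j)$ be the anchor's winning probability against rival $j$ alone. By Hoeffding's inequality, $O(n^2k^2\beta^{-2}\log(n/\delta))$ trials estimate all these numbers, for all anchors, to within $\beta/(4k)$ with probability at least $1-\delta/2$.

Order statistics move by at most the largest estimation error. So if arm $a$ receives the label that truly belongs to arm $b$, then $|f(a)-f(b)|\le\beta/(2k)$. The difference $F_a-F_b$ never changes sign, and hence
$$\int|F_a-F_b|\,d\lambda=|f(a)-f(b)|\le\beta/(2k).$$
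Telescoping the product in Lemma 1 shows that using the estimated labels changes $f$ by at most $\beta/2$ on every list.

**Learning the probes.** Answer each request with the mean of $O(\beta^{-2}\log(nQ/\delta))$ fresh trials. With probability at least $1-\delta/2$, every sampling error is at most $\beta/2$. Every answer then meets the tolerance $\beta$.

An estimate $\hat P_{i|S}$ now has three sources of error: the expansion, the learned probes, and the labels. Each contributes at most $\alpha$. Summing over $i\in S$ gives at most $3k\alpha=\epsilon$.

**Cost.** The total number of trials is
$$O\Big(n^2k^2\,C_0^{3D}\,B^{4+3\eta'}\,\alpha^{-3-3\eta'}\log n\,\log(nQ/\delta)\Big).$$
By Lemma 3, $C_0^{3D}\le k^{O(1)}\alpha^{-3\gamma\ln C_0}$. For $\gamma\le\eta/4$, we also have $B^{4+3\eta'}\le k^{O(1)}\Lambda\,\alpha^{-5\gamma-3\eta'}$. Taking $\gamma$ small enough gives the stated bound.

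The probes and trees have polynomial total size and can be enumerated as in Appendices C and D. With distinct arms, an estimate is a sum of at most $B$ tree evaluations. With repeats, it is a sum over $J$ with weights $1/g_J$, where both the total weight and the summands are polynomially bounded. We approximate this sum by sampling $J$ with probability proportional to $1/g_J$: first draw the count vector, and then a uniform $J$ with those counts. $\square$

*Proof of Theorem 3.* Assume $T\ge2$ and set $\delta=1/T$. On the success event of Theorem 2, every menu's value is estimated to within $\epsilon$, so the menu chosen in step 4 is $2\epsilon$-optimal. The expected regret is therefore at most the number of trials in step 3, plus $2\epsilon T+1$.

Apply Theorem 2 with slack $\eta''=\eta/(2+2a)$. If repeats are allowed or $k\le a\ln(nT)$, take $\epsilon=T^{-1/4}$. Then $\Lambda\le(nT)^{a\eta''}$, and the regret is at most $n^CT^{3/4+\eta}$. Otherwise take $\epsilon=T^{-1/8}$ and use $\Lambda\le\epsilon^{-4}$, which gives $n^CT^{7/8+\eta}$. $\square$
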